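\documentclass[12pt,a4paper,oneside]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sX}{\mathscr{X}}

\newtheorem{Sa}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]

\begin{document}

\title{An elementary proof of level and consistency for a nonparametric test of duration dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a semi-Markov history, the risk of a transition may depend on the time spent in the present state as well as on age. Radloff, Wei{\ss}bach, Reinke and Doblhammer (2021) test for such dependence by comparing two kernel estimators on a growing random grid. They show that the statistic is asymptotically $\chi^2_1$ under the hypothesis and that the test is consistent. We prove this theorem from first and second moments alone. At each point, the statistic is a smooth function of five averages of independent variables, and a history has at most one transition in the bivariate kernel window. Chebyshev's inequality then controls the grid, and the classical central limit theorem gives the null distribution. Martingale theory, uniform consistency and fourth moments are not needed. The conditions on kernel and bandwidth become weaker. Two conditions that the original proof uses tacitly are stated, and we show that neither can be omitted.
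\end{abstract}

\section{Introduction}

Multi-state models describe a life as a sequence of sojourns, for instance in health and then in dementia. A Markov model lets the transition intensities vary with age only, whereas a semi-Markov model also admits the duration of the current sojourn. To decide between the two, \citet{RWRD} compare the kernel estimator of \citet{NL}, with duration as the marker, to a kernel estimator that ignores duration. They maximise the squared standardised difference over random points, with a penalty on all points but the first. The construction is that of \citet{Gozalo} for regression, and the penalty goes back to \citet{Bierens}. The main result of \citet{RWRD}, their Theorem 3.4, gives the null distribution and the consistency of the test.

Their proof, the only one known to us, has several layers. It first establishes a martingale property, separately for three models, in order to use the pointwise and uniform limit theorems of \citet{NL}. It then shows uniform consistency of the variance estimator and bounds the statistic over the grid by fourth moments. The behaviour of the restricted estimator and the limit at a random point are quoted from the literature.

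We replace these layers by a direct argument. The statistic is a smooth function of five sample means. Their variances are easy to bound, since a sojourn of length about $d$ does not fit between two ages that are much less than $d$ apart. Under the hypothesis, Chebyshev's inequality at a single point is already strong enough for a union bound over the grid. Under the alternative, one grid point at which the hypothesis fails is enough. No supremum of a random function has to be studied. The only limit theorems used are Lindeberg's central limit theorem, Slutsky's lemma, dominated convergence and Lebesgue's differentiation theorem.

Several ingredients have precedents. Conditioning on one sojourn at a time is the calculation behind the compensator formula of \citet{Jacod}. That smoothing biases cancel when both fits are smoothed alike is familiar from \citet{HM}. Closest in method are \citet{BL}, who derive asymptotic normality of binned occurrence/exposure rates in semi-Markov models from classical central limit theorems; their subject is estimation rather than this test. The reduction of the null distribution to the first grid point is as in \citet{RWRD} and their predecessors.

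Sections \ref{model} and \ref{test} contain the whole proof, and the result is Theorem \ref{main}. The proof does not use the appendices. One of them obtains the martingale property as a by-product, and the other concerns the assumptions.

\section{Model and Hypothesis} \label{model}

\subsection{Histories and observations}

A history jumps at ages $0=Z_0<Z_1<\dots$ and occupies the state $\xi_m$, from a finite set, during $[Z_m,Z_{m+1})$. After absorption the jump ages are infinite and contribute nothing to the sums below. The history is semi-Markovian: on $\{\xi_m=p,\,Z_m=z\}$,
\begin{equation} \label{sm}
P(\xi_{m+1}=q,\ Z_{m+1}-Z_m\le w\mid \xi_0,Z_0,\dots,\xi_m,Z_m)=\int_0^w f_z^{pq}(u)\,du .
\end{equation}
The sojourn has survival function $\bar F_z^p(w):=1-\sum_q\int_0^w f_z^{pq}(u)\,du$, and the intensity at age $t$ and duration $d$ is $\alpha_{pq}(t,d):=f_{t-d}^{pq}(d)/\bar F_{t-d}^p(d)$. Ages are observed in $[0,1]$. Like \citet{RWRD}, we assume throughout:
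\begin{itemize}
\item[(L)] There is a $\Lambda<\infty$ with $\sum_q\alpha_{pq}(t,d)\le\Lambda$ for all $p$ and $0\le d\le t\le 1$.
\end{itemize}
The censoring age $U\le\infty$ is independent of the history, and $G(t):=P(U\ge t)$. Fix states $r\ne s$ and write $\alpha:=\alpha_{rs}$. The observed transitions from $r$ to $s$ are counted by
\[
N(t):=\sum_{m\ge0}\I\{Z_{m+1}\le t\wedge U,\ \xi_m=r,\ \xi_{m+1}=s\}.
\]
For $Z_m<t\le Z_{m+1}$ let $Y(t):=\I\{\xi_m=r,\,U\ge t\}$ and $D(t):=(t-Z_m)Y(t)$, with $Y(0)=D(0)=0$. Put $X(t):=(t,D(t))$. This setting includes both models of \citet{RWRD}, the censored progressive model $0\to1\to2$ and the uncensored semi-Markov model. Integrals over age without limits are over $[0,1]$.

\subsection{Moments of the transition counts}

\begin{Lem} \label{counts}
(a) For measurable $g\ge0$,
\[
\IE\int g(X(u))\,dN(u)=\IE\int g(X(u))\,\alpha(X(u))\,Y(u)\,du .
\]
(b) The number $\nu$ of jumps of the history in an interval $I\subset[0,1]$ of length $h$ satisfies $\IE\nu\le\Lambda h$ and $\IE\nu^2\le\Lambda h+2\Lambda^2h^2$.
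\end{Lem}

\begin{proof}
Let $\mathfrak G_m:=\sigma(U,\xi_0,Z_0,\dots,\xi_m,Z_m)$. Let $H(u)\ge0$ be a random function that is $\mathfrak G_m\otimes$Borel-measurable and vanishes for $u>1$. With $(p,z)=(\xi_m,Z_m)$,
\begin{equation} \label{sojourn}
\begin{split}
\IE\big[H(Z_{m+1})\I\{\xi_{m+1}=q\}\,\big|\,\mathfrak G_m\big]
&\stackrel{(i)}{=}\int_0^\infty H(z+w)\,\alpha_{pq}(z+w,w)\,\bar F_z^p(w)\,dw\\
&\stackrel{(ii)}{=}\IE\Big[\int_{Z_m}^{Z_{m+1}}H(u)\,\alpha_{pq}(u,u-Z_m)\,du\,\Big|\,\mathfrak G_m\Big].
\end{split}
\end{equation}
Step (i) uses \eqref{sm}, the independence of $U$ and the definition of $\alpha_{pq}$. Step (ii) is Fubini's theorem, as $\bar F_z^p(w)=P(Z_{m+1}>z+w\mid\mathfrak G_m)$.

For (a), choose $q=s$ and $H(u)=g(u,u-Z_m)\I\{\xi_m=r,\ Z_m<u\le U\wedge1\}$, take expectations and sum over $m$.

For (b), let $\nu_l:=\#\{m>l:Z_m\in I\}$. Choose $H=\I_I$, condition on $\mathfrak G_l$, and sum over $q$ and $m\ge l$. The sojourns are disjoint, so (L) gives $\IE[\nu_l\mid\mathfrak G_l]\le\Lambda h$. Both bounds follow, because $\nu=\nu_0$ and $\nu^2=\nu+2\sum_{l\ge1}\I_I(Z_l)\,\nu_l$.
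\end{proof}

\subsection{Regularity conditions and hypothesis} \label{assum}

Let $y(t):=P(Y(t)=1)$, and let $\varphi$ be the density given by $P(Y(t)=1,\,D(t)\in I)=\int_I\varphi(t,w)\,dw$. The test uses points $x=(t,d)$ of a compact rectangle $\sX=\sX_1\times\sX_2$. The following conditions refer to some compact rectangle $\sX^+=\sX_1^+\times\sX_2^+\subset(0,1)^2$ that has $\sX$ in its interior.
\begin{itemize}
\item[(C)] On $\sX^+$, the functions $\alpha$ and $\varphi$ are continuous and $\varphi>0$.
\item[(P)] On $\sX^+$, $\alpha>0$.
\item[(Lip)] On $\sX^+$, the functions $\alpha$ and $\varphi$ are Lipschitz.
\end{itemize}

\citet{RWRD} assume that $\inf_{\sX}\varphi>0$ and that, near $\sX$, $\alpha$ is twice and $\varphi$ once differentiable. This implies (C), which is all that consistency will need. It implies (Lip) under the customary reading that the derivative of $\varphi$ is continuous, or at least bounded. Their proof of the null distribution relies on such a reading for its uniform bias bound, and on (P) when it bounds the asymptotic variance away from zero (Assertions 4 and 1 in the proof of their Lemma 3.2). Appendix \ref{necessary} shows that the $\chi_1^2$ limit can fail without either.

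Let $\mathcal B$ be the set of measurable functions $\beta:[0,1]^2\to[0,\infty)$ that depend on age only; we write $\beta(x)$ or $\beta(t)$. The hypothesis is
\[
H_0:\quad P\big(\alpha(X(t))=\beta(t)\text{ for all }t\in[0,1]\big)=1\quad\text{for some }\beta\in\mathcal B,
\]
and $H_1$ is its negation. The mean intensity of those at risk,
\[
\beta_0(t):=\IE[\alpha(X(t))Y(t)]/y(t)\qquad(0/0:=0),
\]
belongs to $\mathcal B$. Under $H_0$ and (C), for each $t\in\sX_1^+$ we have $\beta_0(t)=\beta(t)$, and $\alpha(t,d)=\beta(t)$ for almost every $d\in\sX_2^+$. By continuity,
\begin{equation} \label{null}
H_0\text{ and (C) imply }\alpha=\beta_0\text{ on }\sX^+ .
\end{equation}
The smoothness of $y$ need not be assumed separately.

\begin{Lem} \label{ylip}
Under (C) and (Lip), $y$ is Lipschitz on a neighbourhood of $\sX_1$.
\end{Lem}

\begin{proof}
Fix $d\in\sX_2$. Take $t$ near $\sX_1$ and $h>0$ small, so that $(t,d)$ and $(t+h,d+h)$ are interior to $\sX^+$. If $Y(t)\ne Y(t+h)$, then a jump or $U$ lies in $[t,t+h)$. By Lemma \ref{counts}(b),
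\begin{equation} \label{ydiff}
|y(t+h)-y(t)|\le\Lambda h+G(t)-G(t+h).
\end{equation}
Let $I$ be a short interval around $d$. The event $\{Y(t+h)=1,\,D(t+h)\in I+h\}$ is contained in $\{Y(t)=1,\,D(t)\in I,\,U\ge t+h\}$. By independence of $U$, the latter has probability $P(Y(t)=1,\,D(t)\in I)\,G(t+h)/G(t)$. Shrinking $I$ to $d$ gives $\varphi(t+h,d+h)\le\varphi(t,d)\,G(t+h)/G(t)$. Hence
\[
G(t)-G(t+h)\le1-\frac{G(t+h)}{G(t)}\le1-\frac{\varphi(t+h,d+h)}{\varphi(t,d)}\le\text{const}\cdot h. \qedhere
\]
\end{proof}

\section{Level and Consistency of the Test} \label{test}

The data are $n$ independent copies of $(N,D,Y)$.

\subsection{Kernel estimators as five averages}

For a kernel $k$ and a bandwidth $b=b_n$, put $k_b:=b^{-1}k(\cdot/b)$, $K_b(u_1,u_2):=k_b(u_1)k_b(u_2)$, $\kappa_2:=\int_{-1}^1k(u)^2du$ and $a_n:=nb^2$.
\begin{itemize}
\item[(K)] $k$ is a bounded probability density that vanishes outside $[-1,1]$.
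\item[(B)] $b\to0$ and $a_n\to\infty$.
\item[(\~B)] $nb^6\to0$.
\end{itemize}
Conditions (C), (K) and (B) hold from now on. We take $n$ so large that $\sX+[-b,b]^2\subset\sX^+$ and $3b<\min\sX_2$. The positive constants $c$ and $C$ may change between formulas, but depend neither on $n$ nor on $x\in\sX$.

For one history and $x=(t,d)\in\sX$, define
\begin{align*}
W_1&:=\int K_b(x-X(u))\,dN(u), & W_2&:=\int K_b(x-X(u))\,Y(u)\,du,\\
W_3&:=\int k_b(t-u)\,dN(u), & W_4&:=\int k_b(t-u)\,Y(u)\,du,\\
W_5&:=b^2\int K_b^2(x-X(u))\,dN(u).
\end{align*}
Let $V=(V_1,\dots,V_5)$ be the average of $(W_1,\dots,W_5)$ over the sample, and $v:=\IE V$. The unrestricted estimator, the restricted estimator and the variance estimator of \citet{RWRD} are $\hat\alpha(x)=V_1/V_2$, $\hat\beta(t)=V_3/V_4$ and $\hat\sigma_x^2=V_5/V_2^2$. Their statistic is therefore
\begin{equation} \label{stat}
S_n(x):=\sqrt{a_n}\,\frac{\hat\alpha(x)-\hat\beta(t)}{\hat\sigma_x}=\sqrt{a_n}\,\Phi(V),
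\qquad \Phi(V):=\frac{V_1-V_2V_3/V_4}{\sqrt{V_5}} .
\end{equation}
We set $S_n(x):=\infty$ if a denominator vanishes. By Lemma \ref{counts}(a) and the definitions of $\varphi$, $y$ and $\beta_0$, the means are convolutions, evaluated at $x$ or $t$:
\begin{equation} \label{means}
v=\big(K_b*(\alpha\varphi),\ \ K_b*\varphi,\ \ k_b*(\beta_0y),\ \ k_b*y,\ \ b^2K_b^2*(\alpha\varphi)\big).
\end{equation}
The kernels here have mass $1$, except the last, which has mass $\kappa_2^2$. In particular $v_l\le C$ for all $l$.

\begin{Lem} \label{var}
(a) $W_1\le Cb^{-2}$ and $W_5=b^2W_1^2$.\\
(b) $a_n\Var V_l\le C$ for $l=1,5$, and $a_n\Var V_l\le Cb$ for $l=2,3,4$.\\
(c) For almost every $x\in\sX$, $v$ converges, and $V$ converges in probability, to $(\alpha\varphi,\ \varphi,\ \beta_0y,\ y,\ \kappa_2^2\alpha\varphi)(x)$.
\end{Lem}

\begin{proof}
(a) Suppose that two jumps $u<u'$ of $N$ both have positive weight in $W_1$. Then $2b\ge u'-u\ge D(u')\ge d-b$, which contradicts $3b<d$. So $W_1$ has at most one non-zero term, and both claims follow.

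(b) We have $a_n\Var V_l\le b^2\,\IE W_l^2$. Now $W_1,W_5\le Cb^{-2}$ by (a), and $W_2,W_4\le Cb^{-1}$ because only ages in $[t-b,t+b]$ contribute. For these four variables use $\IE W_l^2\le v_l\sup W_l$. Finally $W_3\le Cb^{-1}\nu$, where $\nu$ counts the jumps in $[t-b,t+b]$, so that $\IE W_3^2\le Cb^{-1}$ by Lemma \ref{counts}(b).

(c) By (b), $V-v\to_P0$. In \eqref{means}, the coordinates $1$, $2$ and $5$ converge by continuity. For the bounded measurable functions $g=\beta_0y$ and $g=y$,
\[
|k_b*g(t)-g(t)|\le\frac Cb\int_{t-b}^{t+b}|g(u)-g(t)|\,du .
\]
The right side tends to zero for almost every $t$ by Lebesgue's differentiation theorem \citep[Theorem 7.7]{Rudin}.
\end{proof}

Both estimators smooth over age with the same kernel. Under $H_0$, their biases can thus be compared without a Taylor expansion.

\begin{Lem} \label{bias}
Under $H_0$ and (Lip), $|v_1v_4-v_2v_3|\le Cb^2$ for large $n$.
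\end{Lem}

\begin{proof}
Let $\tau,\tau',\theta$ be independent, the first two with density $k_b(t-\cdot)$ and the third with density $k_b(d-\cdot)$. Then
\begin{equation} \label{cov}
\begin{split}
v_1v_4-v_2v_3&\stackrel{(i)}{=}\IE\big[\{\beta_0(\tau)-\beta_0(\tau')\}\,\varphi(\tau,\theta)\,y(\tau')\big]\\
&\stackrel{(ii)}{=}\IE\big[\{\beta_0(\tau)-\beta_0(\tau')\}\,\{\varphi(\tau,\theta)\,y(\tau')-\varphi(t,d)\,y(t)\}\big].
\end{split}
\end{equation}
Step (i) is \eqref{means} together with \eqref{null}. Step (ii) holds because $\tau$ and $\tau'$ have the same law. Each of the last two braces is at most $Cb$ in absolute value, by \eqref{null}, (Lip) and Lemma \ref{ylip}.
\end{proof}

\subsection{The statistic at a single point}

\begin{Sa} \label{point}
(a) Under (P), for all $x\in\sX$ and $\lambda>0$, with $C$ independent of $\lambda$,
\[
P\big(|S_n(x)-\sqrt{a_n}\,\Phi(v)|\ge\lambda\big)\le C(\lambda^{-2}+a_n^{-1}).
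\]
(b) Under $H_0$, (P), (Lip) and (\~B), $\sup_{x\in\sX}\sqrt{a_n}\,|\Phi(v)|\to0$, and $S_n(x)\Rightarrow\mathcal N(0,1)$ for almost every $x\in\sX$.\\
(c) For almost every $x\in\sX$ with $\alpha(x)\ne\beta_0(x)$, the ratio $S_n(x)^2/a_n$ converges in probability to a constant in $(0,\infty]$.
\end{Sa}

\begin{proof}
(a) The functions $\varphi$ and $\alpha\varphi$ are bounded away from zero on $\sX^+$. The same holds on $\sX_1^+$ for $y$ and $\beta_0y$, which dominate their integrals over $d\in\sX_2^+$. By \eqref{means}, $v$ lies in a fixed cube $[2c,C]^5$. On $[c,C+c]^5$ the smooth function $\Phi$ has a Lipschitz constant $L$. The event in question therefore forces $\|V-v\|\ge\min\{c,\lambda/(L\sqrt{a_n})\}$. Since $\IE\|V-v\|^2\le C/a_n$ by Lemma \ref{var}(b), Chebyshev's inequality gives the claim.

(b) As $v$ stays in that cube, Lemma \ref{bias} gives $\sqrt{a_n}\,|\Phi(v)|\le C\sqrt{nb^6}\to0$. Next, by \eqref{stat}, with probability tending to one,
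\[
\sqrt{V_5}\,S_n(x)=\sqrt{a_n}\,(V_1-v_1)+\sqrt{a_n}\Big(v_1-\frac{v_2v_3}{v_4}\Big)-\sqrt{a_n}\Big(\frac{V_2V_3}{V_4}-\frac{v_2v_3}{v_4}\Big).
\]
The second term is $O(\sqrt{nb^6})$ by Lemma \ref{bias}, and the third is $O_P(\sqrt b)$ by Lemma \ref{var}(b). By Lemma \ref{var}(a), the first term is a sum of $n$ independent centred variables, each bounded by $Ca_n^{-1/2}\to0$, and its variance is $v_5-b^2v_1^2\to\kappa_2^2\alpha(x)\varphi(x)>0$. Lindeberg's condition holds trivially, so this term is asymptotically centred normal with that variance \citep[Theorem 27.2]{Billingsley}. By Lemma \ref{var}(c), $V_5$ tends in probability to the same number, and Slutsky's lemma concludes.

(c) By Lemma \ref{var}(c), the numerator of $\Phi(V)$ tends in probability to $\varphi(x)\{\alpha(x)-\beta_0(x)\}\ne0$, while $V_5$ has a finite limit.
\end{proof}

\subsection{Search over the random grid}

Let $\tilde X,\tilde X^1,\tilde X^2,\dots$ be independent points with a common density on $\sX$, independent of the data. Fix $\eta>0$, $\delta\in(0,1)$ and integers $\zeta_n\to\infty$ with $\zeta_n=o(a_n^\delta)$. With ties broken in favour of the smallest index, put
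\[
J:=\operatorname*{arg\,max}_{1\le j\le\zeta_n}\big\{S_n(\tilde X^j)^2-\eta a_n^\delta\,\I\{j>1\}\big\},\qquad\hat X:=\tilde X^J .
\]
The test rejects for large values of $S_n(\hat X)^2$.

The following is Theorem 3.4 of \citet{RWRD}, with the assumptions discussed in Section \ref{assum}. They introduce $\beta_0$ as the uniform limit in probability of $\hat\beta$. By Lemma \ref{var}(c), such a limit equals our $\beta_0$ almost everywhere on $\sX$, so the condition in (b) is theirs.

\begin{Sa} \label{main}
Assume (L), (C), (K) and (B), and let $k_n=O(a_n^\delta)$ be critical values.\\
(a) Under $H_0$, (P), (Lip) and (\~B), $P(J=1)\to1$ and $S_n(\hat X)^2\Rightarrow\chi_1^2$.\\
(b) If $P(\alpha(\tilde X)\ne\beta_0(\tilde X))>0$, then $P(S_n(\hat X)^2>k_n)\to1$.\\
(c) If $\inf_{\beta\in\mathcal B}P(|\alpha(\tilde X)-\beta(\tilde X)|>\epsilon)>0$ for some $\epsilon>0$, then $P(S_n(\hat X)^2>k_n)\to1$.
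\end{Sa}

\begin{proof}
(a) Put $\lambda_n:=\frac12(\eta a_n^\delta)^{1/2}$, which tends to infinity. For large $n$,
\[
P(J\ne1)\stackrel{(i)}{\le}\zeta_n\sup_{x\in\sX}P\big(|S_n(x)|\ge2\lambda_n\big)\stackrel{(ii)}{\le}C\zeta_n\big(a_n^{-\delta}+a_n^{-1}\big)\longrightarrow0 .
\]
Step (i) is a union bound: $J\ne1$ requires $S_n(\tilde X^j)^2\ge\eta a_n^\delta$ for some $j\le\zeta_n$, and the grid is independent of the data. Step (ii) is Theorem \ref{point}(a), since $\sup_x\sqrt{a_n}\,|\Phi(v)|\le\lambda_n$ eventually, by Theorem \ref{point}(b). So $S_n(\hat X)=S_n(\tilde X^1)$ with probability tending to one. Conditioning on $\tilde X^1$, Theorem \ref{point}(b) and dominated convergence give $S_n(\tilde X^1)\Rightarrow\mathcal N(0,1)$.

(b) Condition on the whole sequence $(\tilde X^j)_{j\ge1}$. Almost surely it contains a point $x=\tilde X^j$ to which Theorem \ref{point}(c) applies. As soon as $\zeta_n\ge j$, the definition of $J$ gives $S_n(\hat X)^2\ge S_n(x)^2-\eta a_n^\delta$. Since $k_n+\eta a_n^\delta=o(a_n)$, the conditional probability of $\{S_n(\hat X)^2>k_n\}$ tends to one. Dominated convergence removes the conditioning.

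(c) As $\beta_0\in\mathcal B$, this is a special case of (b).
\end{proof}

\section{Discussion}

The proof shows what each tuning condition is for. A grid point overcomes the penalty by chance with probability $O(a_n^{-\delta})$, which explains $\zeta_n=o(a_n^\delta)$. A real effect makes $S_n^2$ at least of order $a_n$, which explains $\delta<1$. Undersmoothing matters only for the level.

Some assumptions of \citet{RWRD} have disappeared along with the tools that required them. The kernel need not be symmetric or continuous, $nb^2\to\infty$ replaces $nb^4\to\infty$, and $\alpha$ needs no second derivative. Censoring and repeated visits to a state are covered together. We have not reproved their results on joint normality and on uniform consistency of $\hat\sigma_x^2$, because the test does not depend on them, and we add nothing to their analysis of the dementia data.

\appendix

\section{The martingale property as a by-product}

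Theorem 2.1 of \citet{RWRD} states that $\alpha(X)Y$ is the intensity process of $N$ for the filtration $\mathfrak F_t:=\sigma(N(u),D(u+),Y(u+),\,u\le t)$. It follows from \eqref{sojourn} by the classical argument \citep[cf.][]{Jacod}.

The processes $X$ and $Y$ are adapted and left-continuous, so $\alpha(X)Y$ is predictable. Let $t<t'\le1$ and $A\in\mathfrak F_t$. On $\{Z_{m+1}>t\}$, the variables generating $\mathfrak F_t$ coincide with those of the history that stays in $\xi_m$ forever, and these are $\mathfrak G_m$-measurable. Hence some $A_m\in\mathfrak G_m$ satisfies $\I_{A_m}=\I_A$ on $\{Z_{m+1}>t\}$. Take expectations in \eqref{sojourn} with $q=s$ and $H(u)=\I_{A_m}\I\{\xi_m=r,\ t<u\le t'\wedge U\}$. The variables under the two outer expectations vanish outside $\{Z_{m+1}>t\}$, so $A_m$ may be replaced by $A$. Summing over $m$ gives
\[
\IE\big[\I_A\{N(t')-N(t)\}\big]=\IE\Big[\I_A\int_t^{t'}\alpha(X(u))Y(u)\,du\Big]\le\Lambda,
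\]
which is the martingale property.

\section{The two tacit conditions (Theorem \ref{main}(a))} \label{necessary}

Condition (P) cannot be omitted: for $\alpha\equiv0$ no transition occurs, and $\hat\sigma_x=0$.

Nor is it enough that $\varphi$ be differentiable with a possibly unbounded derivative. Take the uncensored progressive model with $\alpha(t,d)=t$, so that $H_0$ holds. Use the triangular kernel, a uniform grid on $\sX=[0.6,0.8]\times[0.1,0.3]$, and
\[
b=n^{-1/5},\qquad\delta=1/8,\qquad\zeta_n=\lceil a_n^{1/12}\rceil .
\]
Let $h$ run through $2^{-4},2^{-5},\dots$. The intervals $I_h:=[\frac12+2h,\frac12+3h]$ are disjoint. Using smooth cut-offs, choose $\psi$ smooth outside $\frac12$, with $|\psi(z)|\le(z-\frac12)^2$ and $\psi(z)=h^2\sin(z/h^8)$ on each $I_h$. Then $\psi$ is differentiable everywhere. Let $Z_1$ have density $(1+\psi)/2$ on $[0,1]$ and its remaining mass beyond $1$. Then (L), (C) and (P) hold, and
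\[
\varphi(t,d)=\{1+\psi(t-d)\}\,\rho(t,d),\qquad\rho(t,d):=\tfrac12\exp(d^2/2-td),
\]
is differentiable near $\sX$. Also $y$ is Lipschitz, by \eqref{ydiff} with $G\equiv1$.

Along $n=h^{-40}$ we have $b=h^8$, $a_n=h^{-24}$, $a_n^\delta=h^{-3}$ and $\zeta_n=h^{-2}$. Let $A_h$ be the set of $x\in\sX$ with $[t-d-2b,\,t-d+2b]\subset I_h$ and $|\cos((t-d)/b)|\ge\frac12$. For small $h$, $P(\tilde X\in A_h)\ge ch$. For $x\in A_h$, step (i) of \eqref{cov} and the symmetry of $k$ give
\begin{align*}
v_1v_4-v_2v_3&=\rho(x)\,y(t)\,\IE[(\tau-t)\,\psi(\tau-\theta)]+O(b^2)\\
&=\gamma\,\rho(x)\,y(t)\,bh^2\cos\big((t-d)/b\big)+O(b^2),
\end{align*}
where $\gamma:=\int_{-1}^1u\sin(u)k(u)\,du\cdot\int_{-1}^1\cos(u)k(u)\,du>0$. Thus $\sqrt{a_n}\,|\Phi(v)|\ge ch^{-2}$ on $A_h$. By Theorem \ref{point}(a), $S_n(x)^2\ge ch^{-4}$ with probability tending to one, uniformly in $x\in A_h$. The grid meets $A_h$ with probability tending to one, because $\zeta_nh\to\infty$, and the penalty is only $\eta h^{-3}$. Hence $S_n(\hat X)^2\to_P\infty$ along this subsequence, although $H_0$ holds.

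\end{document}
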